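# Sharp Rates for q-ary Compressive Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, how the number of measurements needed in $q$-ary compressive sensing depends on the accuracy, the alphabet size and the noise level. Recovery is by a convex program, which is linear for sparse signals. Under the hypothesis $m\ge C\delta^{-2}w(K)^2$ of Mroueh and Rosasco, their bound $\delta/\sqrt{\log q}$ on the squared error improves to $\min\{\delta/\sqrt{\log q},\ \delta^{4/3}/(\log q)^{1/3}\}$, and holds for all signals at once. Matching lower bounds are proved for every $q$. They show that trading measurements for a larger alphabet has a cost in bits.

## 1 Introduction

A structured signal can be estimated from few linear measurements even when these are coarsely quantized. In $1$-bit compressive sensing (CS) only their signs are kept. Plan and Vershynin [1, 2] showed that convex programming then recovers a unit vector $x\in K\subset\mathbb R^d$ from a number $m$ of Gaussian measurements governed by the mean width $w(K)=\mathbb E\sup_{u\in K-K}\langle g,u\rangle$, where $g\sim\mathcal N(0,I_d)$.

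Mroueh and Rosasco [3] replaced the sign by the index of the largest of $q$ Gaussian scores. Their main theorem states that, for a fixed $x$ and $m\ge C\delta^{-2}w(K)^2$, maximizing a linear functional over the vectors of $K$ of norm at most one gives
$$\|\hat x-x\|^2\le \delta/\sqrt{\log q}\tag{1}$$
with probability at least $1-8e^{-c\delta^2m}$.

The binary case has since been studied in depth. Up to logarithms, the optimal error for $s$-sparse signals is $s/m$ [4], and it is attained efficiently [5]. On the $\ell_1$ ball of radius $\sqrt s$ it is $(s/m)^{1/3}$; see [6, 7] for upper bounds and [8] for the lower bound. Noise before a binary quantizer is analyzed in [9, 10]. For larger alphabets, [7] treats scalar quantizers, which give a different sensing map.

The closest work we know on index measurements is [11], where one observes which codeword has the largest squared correlation with a random projection of $x$. There, consistent estimators have error $d/m$ up to a logarithm, with a further gain when the codebook has small covering radius. The simplex code of [3] does not have small covering radius for large $q$. To our knowledge, its optimal rate has remained unknown.

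Here we find this rate, with constants independent of $q$, for general sets and for sparse signals, with and without noise.

## 2 Optimal Recovery from q-ary Measurements

Section 2.1 sets up the measurements and the decoder. The guarantees are stated in Sections 2.2 and 2.3 and proved in Section 2.4. The letters $C,c$ denote positive absolute constants, and $\asymp$ is equality up to such constants. We write $\mathbb B^d$ and $\mathbb S^{d-1}$ for the Euclidean unit ball and sphere.

### 2.1 Sensing and Recovery

The simplex code consists of unit vectors $s_0,\dots,s_{q-1}\in\mathbb R^{q-1}$ with zero sum and pairwise inner products $-1/(q-1)$. Noiseless measurements do not see the norm of $x$, so signals are taken in $\mathbb S^{d-1}$.

**Definition 1 ($q$-ary sensing [3]).** Let $W_1,\dots,W_m\in\mathbb R^{(q-1)\times d}$ and $(g_{ij})$ have independent standard Gaussian entries, and let $\sigma\ge0$. The measurements of $x$ are
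$$y_i\in\arg\max_j\{\langle s_j,W_ix\rangle+\sigma g_{ij}\},\qquad i=1,\dots,m,$$
with ties broken arbitrarily.

Set
$$\lambda=\mathbb E\max_j\langle s_j,g\rangle,\qquad \tau=\sigma\sqrt{1-1/q},\qquad \rho=(1+\tau^2)^{-1/2},$$
$$\xi=\frac1m\sum_{i=1}^m W_i^\top s_{y_i},\qquad N(u)=\frac1m\sum_{i=1}^m\max_j\langle s_j,W_iu\rangle .$$
The function $N$ is nonnegative, convex and positively homogeneous, and $\mathbb EN(u)=\lambda\|u\|$. The decoder of [3] maximizes $\langle\xi,u\rangle$ over $K\cap\mathbb B^d$. We use $N$ in place of the Euclidean norm.

**Definition 2 (Recovery).** Let $K$ be a symmetric convex body with norm $\|\cdot\|_K$, let $0<\epsilon\le1/2$, and put $\eta=\rho\lambda\epsilon^2/100$. The estimate is $\hat x=\hat u/\|\hat u\|$, where $\hat u$ is any solution of
$$\max\ \langle\xi,u\rangle-\eta\|u\|_K\quad\text{subject to}\quad N(u)\le1.\tag{2}$$

This is a convex program. It has a solution because $\langle\xi,u\rangle\le N(u)$, and the proofs show that $\hat u\ne0$ on the events considered. The assumption on $K$ is harmless: a bounded set containing $0$ can be replaced, within its span, by the closed convex hull of $K-K$, which only doubles the width.

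**Remark 1 (Relation to $1$-bit CS).** For $q=2$, $N(u)=\frac1m\sum_i|W_iu|$, which is the normalization used in the linear program of [1].

**Remark 2 (Relation to classification).** The difference $N(u)-\langle\xi,u\rangle$ is the multiclass perceptron loss. Its binary version is the one-sided $\ell_1$ loss of [4, 5, 7].

### 2.2 Guarantees: Noiseless Measurements

**Theorem 1.** *Let $\sigma=0$, $0<\delta\le\sqrt{\log q}$ and $m\ge C\delta^{-2}w(K)^2$. Put*
$$\epsilon_0^2=\min\Big\{\frac{\delta}{\sqrt{\log q}},\ \frac{\delta^{4/3}}{(\log q)^{1/3}}\Big\},$$
*and solve (2) with $\epsilon=\epsilon_0/2$. With probability at least $1-\exp(-c\delta^2m/\epsilon_0^2)$,*
$$\|\hat x-x\|^2\le\epsilon_0^2\qquad\text{for all }x\in K\cap\mathbb S^{d-1}.$$

Three comments are in order.

First, the bound is never larger than (1), and it is smaller whenever $\delta<1/\sqrt{\log q}$. In that range the error decays like $m^{-1/3}$ instead of $m^{-1/4}$. One draw of the matrices serves all signals.

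Second, no bound in terms of $w(K)$ can be better by more than a constant, for any decoder and any $q$, once $\epsilon_0\le c$. This follows from Theorem 3(a) below.

Third, sparse signals admit a faster rate. Let $s\ge2$ and $k=s\log(ed/s)$. By Theorems 2(b) and 3(b), for $m\log q\ge Ck$ the minimax error at constant confidence is
$$\asymp\ \frac1{\sqrt{\log q}}\,\min\Big\{\sqrt{\frac km},\ \frac km\Big\}.\tag{3}$$
The first branch is the analogue of the back-projection rate in [12]. It applies when $k/\log q\lesssim m\le k$, a range absent from $1$-bit CS.

The second branch requires changing the decoder of [3]. Indeed, for $K=\mathbb B^d$ that decoder returns $\xi/\|\xi\|$, where $\xi=N(x)x+m^{-1/2}g$ with $g$ standard Gaussian in $x^\perp$. Its error is of order $\sqrt{d/(m\log q)}$, against $d/(m\sqrt{\log q})$ in (3).

### 2.3 Guarantees: Noisy Measurements

All noise levels are described by one function, which can be read as the information in one measurement at scale $\epsilon$:
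$$I_\sigma(\epsilon)=\frac{\epsilon^2}{1+\sigma^2}\,\max\Big\{\log q,\ \frac{\sqrt{\log q}}{\epsilon+\sigma}\Big\}.$$

**Theorem 2 (Upper bounds).** *Let $q\ge2$, $\sigma\ge0$ and $0<\epsilon\le1/2$. In each case below, with probability at least $1-\exp(-cmI_\sigma(\epsilon))$, program (2) gives $\|\hat x-x\|\le2\epsilon$ for all $x\in X$.*

*(a) $X=K\cap\mathbb S^{d-1}$ and $mI_\sigma(\epsilon)\ge Cw(K)^2/\epsilon^2$.*

*(b) $X$ consists of one $s$-sparse unit vector, $K=\{\|u\|_1\le\epsilon\sqrt s\}$, and $mI_\sigma(\epsilon)\ge Cs\log(ed/s)$.*

*(c) $X$ consists of all $s$-sparse unit vectors, $K$ is as in (b), and $mI_\sigma(\epsilon)\ge Cs\log(ed/(s\epsilon))$.*

**Theorem 3 (Lower bounds).** *Let $q\ge2$, $\sigma\ge0$ and $0<\epsilon\le1/64$. In each case below, for every decoder based on $(W_i,y_i)_{i\le m}$ there is $x\in X$ with $\mathbb P(\|\hat x-x\|>\epsilon)\ge1/2$.*

*(a) $X=K_1\cap\mathbb S^{d-1}$, where $K_1=\{u\in\mathbb B^d:\|u\|_1\le\sqrt s\}$, $s\ge4$, $d\ge s^2/\epsilon^4$, and $mI_\sigma(\epsilon)\le cw(K_1)^2/\epsilon^2$.*

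*(b) $X$ consists of all $s$-sparse unit vectors, $2\le s\le d$, and $mI_\sigma(\epsilon)\le cs\log(ed/s)$.*

Parts (a) and (b) of the two theorems match with no logarithmic loss. Part (c) of Theorem 2 is optimal when $\epsilon$ is at least a fixed power of $s/d$; we do not claim this for smaller $\epsilon$. The random label noise also considered in [3] is not treated here.

### 2.4 Proofs

The upper bound rests on the curvature of $N$, which we show is of order $\lambda$ at scale $\epsilon$. The competing fluctuations come from a fraction $\min\{1,\lambda(\epsilon+\tau)\}$ of the measurements only. The lower bound treats a displacement of the signal as extra noise, and integrates Fisher information over the noise level.

#### Preliminaries

If $a\in\mathbb R^q$ is standard Gaussian, with coordinate average $\bar a$, then $Z=\sqrt{1-1/q}\,\sum_j a_js_j$ is standard Gaussian in $\mathbb R^{q-1}$, and
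$$\langle s_j,Z\rangle=(1-1/q)^{-1/2}(a_j-\bar a).\tag{4}$$
Hence $\mu:=\mathbb E\max_ja_j$ satisfies $1/2<\mu\le\lambda\asymp\sqrt{\log q}$. Write
$$M(Z)=\max_j\langle s_j,Z\rangle,\qquad Q(Z)=\arg\max_j\langle s_j,Z\rangle,\qquad p(t)=\min\{1,\lambda t\}.$$
Applying (4) to the noise gives
$$y_i=Q(W_ix+\tau\zeta_i),\tag{5}$$
where the $\zeta_i$ are independent standard Gaussian vectors in $\mathbb R^{q-1}$.

Call $Y$ *$v$-subgaussian* if $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{t^2v^2/2}$ for all $t$. We use three standard facts.

**(F1) Gaussian concentration.** A $v$-Lipschitz function of a standard Gaussian vector is $v$-subgaussian. In particular, if $0\in T\subset\epsilon\mathbb B^d$ and $H\ge4w(T)^2/(\kappa\epsilon)^2$, then $\sup_{h\in T}|\langle g,h\rangle|\le\kappa\epsilon\sqrt H$ with probability at least $1-e^{-\kappa^2H/8}$.

**(F2) Chernoff's bound.** Among $m$ independent events, each of probability at most $4p$, more than $8mp$ occur with probability at most $e^{-mp}$. For $p=1$ this probability is zero.

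**(F3) Gaussian comparison.** Let the matrix $G$ and the vectors $g,g'$ be independent and standard Gaussian. For $h$ in a compact set, and finitely many vectors $e_J$ and numbers $D_J$, put
$$Y=\langle Gh,e_J\rangle-D_J,\qquad Y'=\|h\|\langle g',e_J\rangle+\|e_J\|\langle g,h\rangle-D_J.$$
Then, for every $t$,
$$\mathbb P(\min_h\max_JY<t)\le2\,\mathbb P(\min_h\max_JY'\le t),\qquad \mathbb P(\max_{h,J}Y>t)\le2\,\mathbb P(\max_{h,J}Y'\ge t).$$
The first inequality is Gordon's min–max theorem [13, 14]. The second is Slepian's inequality applied to $Y+\|h\|\|e_J\|g_0$ and $Y'$, restricted to the event that the independent standard Gaussian $g_0$ is nonnegative.

#### One measurement

Let $\Delta(Z)$ be the gap between the two largest scores $\langle s_j,Z\rangle$, and let
$$b(Z,V)=M(Z+V)-\langle s_{Q(Z)},Z+V\rangle\ \ge0 .$$
For independent standard Gaussian $Z,Z'$,
$$\mathbb E\,b(Z,tZ')=\lambda\big(\sqrt{1+t^2}-1\big)\le\lambda t^2/2.\tag{6}$$
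For $0\le t\le1$ this expectation is also at least $2\lambda t^2/5$.

**Lemma 1.** *(i) For $0\le r\le1$, the variable $\langle s_{Q(Z)},rZ+\sqrt{1-r^2}Z'\rangle$ is $1$-subgaussian with mean $r\lambda$.*

*(ii) For $t>0$, $\ \mathbb P(\Delta(Z)\le t)\le2p(t)$ and $\mathbb P(Q(Z+tZ')\ne Q(Z))\le4p(t)$.*

*(iii) For $0<t\le1$, a sum of $m$ independent copies of $b(Z,tZ')$ lies in $[m\lambda t^2/5,\ m\lambda t^2]$ with probability at least $1-2\exp(-cm\lambda^2t^2/p(t))$.*

*Proof.* (i) The variable is $rM(Z)$ plus an independent $\mathcal N(0,1-r^2)$ variable, and $M$ is $1$-Lipschitz.

(ii) We may assume $\lambda t\le1/2$, so that $t<1$. Let $\varphi,\Phi$ be the standard normal density and distribution function. By (4), $\Delta(Z)$ is at least the gap between the two largest $a_j$. Hence, by Jensen's inequality,
$$\mathbb P(\Delta>t)\ge q\int\varphi(v+t)\Phi(v)^{q-1}dv=\mathbb Ee^{-t\max_ja_j-t^2/2}\ge1-t\mu-\frac{t^2}2\ge1-2\lambda t.$$
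Suppose $j=Q(Z+tZ')$ differs from $l=Q(Z)$. Then
$$b(Z,2tZ')\ge\langle s_j-s_l,\,2(Z+tZ')-Z\rangle\ge\Delta(Z).$$
By Markov's inequality and (6), this has probability at most $\mathbb P(\Delta\le t)+\mathbb E\,b(Z,2tZ')/t\le4\lambda t$.

(iii) The function $v\mapsto b(Z,vZ')$ is convex and vanishes at $0$. Its derivative is
$$\beta(v)=\langle s_{Q(Z+vZ')}-s_{Q(Z)},Z'\rangle .$$
By (i) and Cauchy–Schwarz, $\beta(v)$ is $2$-subgaussian with mean $\lambda v/\sqrt{1+v^2}$. By Jensen's inequality, $b:=b(Z,tZ')=\int_0^t\beta(v)\,dv$ is $2t$-subgaussian. (This step is in the spirit of Schechtman's increment bound [15].) When $\lambda t\ge1$, the claim follows from (6) and the subgaussian tail bound at deviation $m\lambda t^2/5$.

Now let $\lambda t<1$. Consider the planar polygon
$$\operatorname{conv}\{(\langle s_j,Z\rangle,\langle s_j,Z'\rangle):0\le j<q\},$$
a segment being counted as having two edges. Its law is rotation invariant. Let $\Lambda(A)$ be the total length of the edges whose outer normal has polar angle in $A$.

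For fixed $0<\phi\le1$, $\beta(\tan\phi)$ is the difference in height between the vertices exposed by the directions $\phi$ and $0$. Thus, almost surely,
$$\beta(\tan\phi)=\int_{(0,\phi]}\cos\alpha\ \Lambda(d\alpha)\ \in\ \big[\tfrac12\Lambda(0,\phi],\ \Lambda(0,\phi]\big].$$
In particular $b/t\le\beta(t)\le\beta(\tan t)\le\Lambda(0,t]$.

Let $n=\max\{1,\lfloor1/(2\lambda t)\rfloor\}$. Then $n\ge1/(4\lambda t)$, $nt\le1$ and $\lambda nt\le1$. The variable $\Lambda(0,nt]$ is a sum of $n$ variables distributed as $\Lambda(0,t]$. Since $e^v-1$ is superadditive on $[0,\infty)$,
$$n\,\mathbb E(e^{b/t}-1)\le\mathbb Ee^{\Lambda(0,nt]}\le\mathbb Ee^{2\beta(\tan nt)}\le e^{2\lambda nt+8}\le e^{10}.$$
So $\mathbb E(b/t)^l\le C\,l!\,\lambda t$ for every integer $l\ge1$. By Bernstein's inequality, the sum of $m$ copies of $b/t$ deviates from its mean by more than $m\lambda t/5$ with probability at most $2e^{-cm\lambda t}$. ∎

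#### Curvature of $N$

For $z\in\mathbb S^{d-1}$, let $\xi^0_z=\frac1m\sum_iW_i^\top s_{Q(W_iz)}$ and
$$B_z(h)=N(z+h)-\langle\xi_z^0,z+h\rangle\ \ge0 .$$

**Lemma 2.** *Fix $z\in\mathbb S^{d-1}$, $0<\epsilon\le1/2$, and a compact set $T$ with $0\in T\subset z^\perp\cap\epsilon\mathbb B^d$. Suppose that*
$$H_0:=m\lambda^2\epsilon^2/p(\epsilon)\ge Cw(T)^2/\epsilon^2 .$$
*Then, with probability at least $1-Ce^{-cH_0}$, every $h\in T$ satisfies $B_z(h)\le3\lambda\epsilon^2$, and every $h\in T$ with $\|h\|=\epsilon$ satisfies $B_z(h)\ge\lambda\epsilon^2/10$.*

*Proof.* Let $W$ be the matrix obtained by stacking the $W_i$, and put $Z=(Z_i)=Wz$ and $p=p(\epsilon)$. For a label vector $J\in\{0,\dots,q-1\}^m$, define
$$e_J=(s_{J_i}-s_{Q(Z_i)})_{i\le m},\qquad D_J=-\langle e_J,Z\rangle\ge0,\qquad n_J=\#\{i:J_i\ne Q(Z_i)\}.$$
Then $\|e_J\|\le2\sqrt{n_J}$. Moreover $mB_z(h)=F(Wh)$, where
$$F(V)=\max_J\{\langle e_J,V\rangle-D_J\}=\sum_ib(Z_i,V_i).$$
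The restriction of $W$ to $z^\perp$ is independent of $Z$. We apply (F3) conditionally on $Z$, with $g'=Z'=(Z_i')$, and then average over $Z$. It therefore suffices to bound $Y'$.

If $p<1$ then $H_0=mp$. So by Lemma 1, (F1) and (F2), the following hold outside an event of probability $Ce^{-cH_0}$:

- $F(\epsilon Z')\ge m\lambda\epsilon^2/5$ and $F(2\epsilon Z')\le4m\lambda\epsilon^2$;
- at most $8mp$ indices have $Q(Z_i+\epsilon Z_i')\ne Q(Z_i)$, and at most $8mp$ have $\Delta(Z_i)\le\epsilon$;
- $\Omega:=\sup_{h\in T}|\langle g,h\rangle|\le\epsilon\sqrt{H_0}/100$, whence $2\sqrt{8mp}\,\Omega\le0.06\,m\lambda\epsilon^2$.

For the lower bound, choose $J_i=Q(Z_i+\epsilon Z'_i)$. For every $h\in T$ of norm $\epsilon$, this gives
$$\max_JY'\ge F(\epsilon Z')-2\sqrt{8mp}\,\Omega\ge0.14\,m\lambda\epsilon^2 .$$

For the upper bound, split $D_J$ into two halves. Since $t\mapsto F(tZ')$ is nondecreasing on $[0,\infty)$,
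$$Y'\le\tfrac12F(2\epsilon Z')+\big(2\sqrt{n_J}\,\Omega-\tfrac12D_J\big).$$
If $p=1$, then $n_J\le m$ and the bracket is at most $0.06\,m\lambda\epsilon^2$.

If $p<1$, note that each changed label contributes at least $\Delta(Z_i)$ to $D_J$. Hence $n_J\le8mp+D_J/\epsilon$, and the bracket is at most
$$2\sqrt{8mp}\,\Omega+2\Omega\sqrt{D_J/\epsilon}-\tfrac12D_J\le0.06\,m\lambda\epsilon^2+2\Omega^2/\epsilon\le0.07\,m\lambda\epsilon^2,$$
because $H_0=m\lambda\epsilon$. In both cases $\max_{h,J}Y'<3m\lambda\epsilon^2$. ∎

#### The upper bounds

Theorems 1 and 2 will follow from one proposition. Let $\gamma=10^{-5}$.

**Proposition 1.** *Let $0<\epsilon\le1/2$, and let the nonempty set $X\subset\mathbb S^{d-1}$ satisfy*
$$\|x+h\|_K\ge\|x\|_K+\|h\|_K-2\qquad\text{for all }x\in X,\ \|h\|\le\epsilon.\tag{7}$$
*Let $\mathcal Z\subset X$ be a $\gamma\epsilon$-net of $X$. If*
$$mI_\sigma(\epsilon)\ge C\big(w(K\cap\epsilon\mathbb B^d)^2/\epsilon^2+\log|\mathcal Z|\big),$$
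*then, with probability at least $1-e^{-cmI_\sigma(\epsilon)}$, $\|\hat x-x\|\le2\epsilon$ for all $x\in X$.*

*Proof.* Put
$$p=p(\epsilon+\tau),\qquad H=m\rho^2\lambda^2\epsilon^2/p\asymp mI_\sigma(\epsilon),\qquad T=4K\cap\epsilon\mathbb B^d.$$
Note that $w(T)\le4w(K\cap\epsilon\mathbb B^d)$. Since $\lambda>1/2$,
$$p\ge\epsilon/2\ge\epsilon^2,\qquad p\ge\min\{1,\tau/2\}\ge1-\rho.\tag{8}$$

Fix $z\in\mathcal Z$, and call $x\in X$ *near* $z$ if $\|x-z\|\le\gamma\epsilon$. Applying (7) at $z$ with $h=-\epsilon z$ gives $\|z\|_K\le1/\epsilon$. Applying it at $x$ with $h=z-x$, and at $z$ with $h=x-z$, and adding, gives $\|x-z\|_K\le2$ for $x$ near $z$.

Write $\xi_x$ for the vector $\xi$ computed from the measurements of $x$. Each event in Steps 1 and 2 fails with probability at most $Ce^{-cH}$.

*Step 1: estimates at $z$.* Lemma 2 applies to $T\cap z^\perp$ with $H_0\ge H$, and gives
$$B_z(h)\ge\lambda\epsilon^2/10\qquad(h\in T\cap z^\perp,\ \|h\|=\epsilon).\tag{9}$$
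By (8), $m\rho^2\lambda^2p\ge H/4$. So Lemma 1(i) and (5) give
$$|N(z)-\lambda|\le\rho\lambda\sqrt p/10,\qquad|\langle\xi_z,z\rangle-\rho\lambda|\le\rho\lambda\sqrt p/10 .\tag{10}$$

By Lemma 1(ii) and (F2), the noise changes at most $8mp$ of the labels of $z$; here we use that $mp\ge H$ when $p<1$. Condition on the $W_iz$ and the $\zeta_i$. The projections of $\xi^0_z$ and of $\xi_z-\xi_z^0$ on $z^\perp$ are then standard Gaussian vectors multiplied by $m^{-1/2}$ and by at most $6\sqrt{p/m}$, respectively. Thus (F1) with $\kappa=1/1200$ gives
$$2\sqrt p\,|\langle\xi^0_z,h\rangle|+|\langle\xi_z-\xi^0_z,h\rangle|\le8\kappa\rho\lambda\epsilon^2=2\eta/3\qquad(h\in T\cap z^\perp).\tag{11}$$

*Step 2: passing to nearby signals.* We show that
$$|\langle\xi_x-\xi_z,h\rangle|\le\eta/3\qquad\text{for all $x$ near $z$ and all }h\in T.\tag{12}$$
Identify $\mathbb R^d$ with $\mathbb R^d\times\{0\}\subset\mathbb R^{d+1}$. By (5), the measurements of $x$ are noiseless measurements of the unit vector $\tilde x=\rho(x,\tau)$, taken with the matrices $[W_i\ \zeta_i]$. Let $\tilde N$ and $\tilde\xi_x$ be the corresponding objects in $\mathbb R^{d+1}$. The function
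$$L(u)=\tilde N(u)-\langle\tilde\xi_z,u\rangle$$
is nonnegative and positively homogeneous.

Let $P$ be the orthogonal projection on $\tilde z^\perp$. Apply the upper bound of Lemma 2 at $\tilde z$, with radius $\epsilon'=4\gamma\rho\epsilon$, to the set $T'=2\rho PT\cap\epsilon'\mathbb B^{d+1}$. This is allowed because the corresponding $H_0$ is at least $16\gamma^2H$, while $w(T')/\epsilon'\le w(T)/(2\gamma\epsilon)$.

If $v\in T$ and $\|v\|\le2\gamma\epsilon$, then $\tilde z+\rho v=\alpha(\tilde z+v')$ with $\alpha\in[1/2,3/2]$ and $v'=\rho Pv/\alpha\in T'$. Hence
$$L(\tilde z+\rho v)\le\tfrac32\cdot3\lambda\epsilon'^2=72\lambda\gamma^2\rho^2\epsilon^2 .$$
This applies to $v=x-z+\gamma h$. Now $\langle\tilde\xi_x-\tilde\xi_z,u\rangle\le L(u)$ for every $u$, with equality at $u=\tilde x$. Therefore
$$\gamma\rho\,\langle\xi_x-\xi_z,h\rangle\le L(\tilde x+\gamma\rho h)-L(\tilde x)\le72\lambda\gamma^2\rho^2\epsilon^2 .$$
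Since $72\gamma\rho\lambda\epsilon^2\le\eta/3$ and $T=-T$, (12) follows.

*Step 3: locating the solution.* Assume (9)–(12), let $x$ be near $z$, and set
$$\theta=\frac{\langle\xi_x,z\rangle-\eta\|z\|_K}{N(z)}.$$
We have $\epsilon z\in T$. So by (8), (10) and (12), the numerator differs from $\rho\lambda$ by at most
$$\rho\lambda\sqrt p/10+4\eta/(3\epsilon)\le\rho\lambda\sqrt p/8 .$$
With (10) this gives $|\theta/\rho-1|\le\sqrt p/4$. In particular $\theta\ge3\rho/4$ and, by (8), $|1-\theta|\le2\sqrt p$.

Consider the convex, positively homogeneous function
$$\Psi(u)=\theta N(u)+\eta\|u\|_K-\langle\xi_x,u\rangle .$$
It satisfies $\Psi(z)=0$ and $\Psi(-z)\ge\langle\xi_x,z\rangle>0$. The point $z/N(z)$ is feasible in (2), with value $\theta>0$. Hence $\hat u\ne0$ and $\Psi(\hat u)\le0$.

For $h\in T\cap z^\perp$,
$$\Psi(z+h)=\theta B_z(h)+\langle\theta\xi_z^0-\xi_x,h\rangle+\eta(\|z+h\|_K-\|z\|_K).$$
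Write $\theta\xi^0_z-\xi_x=(\theta-1)\xi^0_z+(\xi^0_z-\xi_z)+(\xi_z-\xi_x)$. By (11) and (12), the middle term of the last display is at least $-\eta$. With (7) we get
$$\Psi(z+h)\ge\theta B_z(h)+\eta(\|h\|_K-3).$$
The right side is positive if $\|h\|_K=4$. It is also positive if $\|h\|=\epsilon$, since then $\theta B_z(h)\ge7.5\eta$ by (9).

Write $\hat u=\alpha z+v$ with $v\perp z$, and put $\alpha'=\max\{\|v\|/\epsilon,\ \|v\|_K/4\}$. We claim that $\alpha>\alpha'$. If $v=0$, this follows from $\hat u\ne0$ and $\Psi(-z)>0$. If $v\ne0$ and $\alpha\le\alpha'$, then
$$0<\alpha'\,\Psi(z+v/\alpha')\le\Psi(\hat u)+(\alpha'-\alpha)\Psi(z)\le0,$$
a contradiction.

So $\|v\|<\epsilon\alpha$, and the angle between $\hat u$ and $z$ is at most $\epsilon$. This gives $\|\hat x-x\|\le\epsilon+\gamma\epsilon\le2\epsilon$.

A union bound over $\mathcal Z$ finishes the proof. The constant in front of the exponential is absorbed, because $w(K\cap\epsilon\mathbb B^d)\ge\epsilon$ forces $H$ to be large. ∎

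*Proof of Theorem 2.* In (a), condition (7) follows from the triangle inequality and $\|x\|_K\le1$. Sudakov's inequality gives a net with $\log|\mathcal Z|\le Cw(K)^2/\epsilon^2$.

In (b) and (c), let $S$ be the support of $x$. For $\|h\|\le\epsilon$,
$$\|x+h\|_1\ge\|x\|_1+\|h\|_1-2\|h_S\|_1\ge\|x\|_1+\|h\|_1-2\epsilon\sqrt s,$$
which is (7). Also $w(K\cap\epsilon\mathbb B^d)=\epsilon\,w(K_1)\le C\epsilon\sqrt{s\log(ed/s)}$ by [2]. Take $|\mathcal Z|=1$ in (b), and $|\mathcal Z|\le\binom ds(3/(\gamma\epsilon))^s$ in (c). ∎

*Proof of Theorem 1.* We have $\epsilon_0\le1$ and
$$\epsilon_0^2I_0(\epsilon_0)=\max\{\epsilon_0^4\log q,\ \epsilon_0^3\sqrt{\log q}\}=\delta^2.$$
So $\epsilon=\epsilon_0/2$ satisfies $\epsilon^2I_0(\epsilon)\ge\delta^2/16$, and Theorem 2(a) applies. ∎

#### The lower bounds

By (4), each $W_i$ can be realized as a function of a standard Gaussian matrix $A_i\in\mathbb R^{q\times d}$, with $y_i=\arg\max_j\{(A_ix)_j+\tau g_{ij}\}$. Revealing the $A_i$ can only help the decoder. Let $P_x$ be the law of one pair $(A,y)$.

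Without noise, the Kullback–Leibler divergence between two distinct laws $P_x$ is infinite. We compare them instead with a common, noisier law.

**Proposition 2.** *For $z\in\mathbb S^{d-1}$ and $0<R\le1/2$, there is a law $P_*$ such that $\mathrm{KL}(P_x\|P_*)\le CI_\sigma(R)$ for every unit vector $x$ with $\langle x,z\rangle\ge\sqrt{1-R^2}$.*

*Proof.* For $0<r\le1$ and $a\in\mathbb R^q$, put $\nu=\sqrt{1-r^2}$ and
$$f_r(a)=q\,\mathbb P_g\big(\arg\max_j(ra_j+\nu g_j)=0\big).$$
Then $P_x(y=0\mid A)=f_\rho(Ax)/q$, and the other labels are obtained by permuting coordinates. Let $P_*$ be defined in the same way from $f_{r_0}(Az)$, where $r_0=\rho\sqrt{1-R^2}$.

Below, expectations of functions on $\mathbb R^q$ refer to the standard Gaussian measure. Let $r_1=\rho\langle x,z\rangle\ge r_0$. We have $\mathbb E[f_\rho(Ax)\mid Az]=f_{r_1}(Az)$, so by symmetry of the labels
$$\mathrm{KL}(P_x\|P_*)=\mathbb E[f_\rho\log f_\rho]-\mathbb E[f_{r_1}\log f_{r_0}].\tag{13}$$

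The family $f_r$ is the Ornstein–Uhlenbeck flow started at $f_1$. For $r<1$, Gaussian integration by parts gives
$$\frac d{dr}\mathbb E[f_r\log f_{r_0}]=\frac1r\,\mathbb E\frac{\langle\nabla f_r,\nabla f_{r_0}\rangle}{f_{r_0}},\qquad\frac d{dr}\mathbb E[f_r\log f_r]=\frac{\mathcal J(r)}r,\tag{14}$$
where $\mathcal J(r)=\mathbb E[\|\nabla f_r\|^2/f_r]$. The second formula is de Bruijn's identity.

To justify (14), note that $f_r$ is smooth and bounded, with bounded derivatives. The function $\log f_r$ is concave by Prékopa's theorem and has at most quadratic growth, so its gradient has at most linear growth. Both expectations being differentiated are continuous at $r=1$, by dominated convergence.

Every $f_r$ is nondecreasing in $a_0$ and nonincreasing in the other coordinates. So the first derivative in (14) is nonnegative, and replacing $r_1$ by $r_0$ can only increase (13). Hence
$$\mathrm{KL}(P_x\|P_*)\le\int_{r_0}^\rho\mathcal J(r)\,\frac{dr}r.\tag{15}$$

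We now bound $\mathcal J$. Adding a constant to all coordinates does not change $f_r$, so $\sum_j\partial_jf_r=0$. Together with the signs just noted, this gives $\|\nabla f_r\|^2\le2(\partial_0f_r)^2$.

Put $U=\max_{j\ge1}(ra_j+\nu g_j)$ and $V=(ra_0-U)/\nu$. Then $f_r=q\,\mathbb E_g\Phi(V)$ and $\partial_0f_r=(qr/\nu)\,\mathbb E_g\varphi(V)$. Cauchy–Schwarz and the Mills ratio bound $\varphi(v)/\Phi(v)\le1+(-v)_+$ give
$$\mathcal J(r)\le\frac{2qr^2}{\nu^2}\,\mathbb E\frac{\varphi(V)^2}{\Phi(V)}\le\frac{2qr^2}{\nu^2}\,\mathbb E\big[\varphi(V)(1+(-V)_+)\big].$$
Here $U$ is the maximum of $q-1$ independent standard Gaussians, and is independent of $a_0$.

Integrate over $a_0$ with the substitution $a_0=rU+\nu t$. Then $V=rt-\nu U$ and $\varphi(a_0)\varphi(V)=\varphi(U)\varphi(t)$, so
$$\mathcal J(r)\le\frac{2qr^2}\nu\,\mathbb E\big[\varphi(U)(2+\nu U_+)\big].$$
By symmetry of the coordinates and the Gaussian Poincaré inequality,
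$$q\,\mathbb E\varphi(U)=q\,\mathbb E[a_0\mathbf 1_{a_0>U}]=\mu,\qquad q\,\mathbb E[U_+\varphi(U)]\le q\,\mathbb E[a_0^2\mathbf 1_{a_0>U}]=\mathbb E(\max_ja_j)^2\le\mu^2+1 .$$
Thus $\mathcal J(r)\le r^2(4\lambda/\nu+10\lambda^2)$.

Finally, $1-\rho^2=\rho^2\tau^2$ and $1-r_0^2=\rho^2(\tau^2+R^2)$. So (15) is at most
$$4\lambda\rho\big(\sqrt{\tau^2+R^2}-\tau\big)+5\lambda^2\rho^2R^2\le\frac{4\lambda\rho R^2}{\tau+R}+5\lambda^2\rho^2R^2\le CI_\sigma(R).$$
The last step uses $\rho\le\sqrt2\rho^2$ if $\tau\le1$, and $1/(\tau+R)\le\sqrt2\rho$ if $\tau>1$. ∎

*Proof of Theorem 3.* Let $1\le n\le d-1$, and let $e_1$ be the first coordinate vector. The $n$-sparse vectors of $e_1^\perp\cap\mathbb B^d$ contain a set $\mathcal V$ with pairwise distances greater than $1/16$ and
$$|\mathcal V|\ge\max\Big\{16^n,\ \Big(\frac{d-1}{4n}\Big)^{n/2}\Big\}.$$
The first bound is volumetric. The second is attained by normalized indicators of $n$-element sets whose pairwise intersections have fewer than $n/2$ elements [16, Lemma 10.12]. In particular $|\mathcal V|\ge16$ and $\log|\mathcal V|\ge cn\log(ed/n)$.

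As in [8], we lift this set to a small spherical cap. With $R=32\epsilon$, put
$$x_v=\sqrt{1-R^2\|v\|^2}\,e_1+Rv,\qquad v\in\mathcal V.$$
These unit vectors are more than $2\epsilon$ apart, and Proposition 2 applies to them with $z=e_1$. By Fano's inequality, the probability of an error at most $\epsilon$, averaged over $v$, is at most
$$\frac{m\max_v\mathrm{KL}(P_{x_v}\|P_*)+\log2}{\log|\mathcal V|}\le\frac{CmI_\sigma(\epsilon)}{n\log(ed/n)}+\frac14,$$
where we used $I_\sigma(32\epsilon)\le32^2I_\sigma(\epsilon)$.

For (b), take $n=s-1$.

For (a), take $n=\lfloor s/(64\epsilon)^2\rfloor$. Then $\|x_v\|_1\le1+\sqrt s/2\le\sqrt s$, so $x_v\in K_1$. Since $n\le\sqrt d$,
$$n\log(ed/n)\ge c\,\epsilon^{-2}s\log d\ge c\,w(K_1)^2/\epsilon^2 .$$
In both cases the average success probability is at most $1/2$. ∎

## 3 Consequences for Sparse Recovery

### 3.1 A Linear Program

For the set $K$ of Theorem 2(b), problem (2) becomes
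$$\max_{u,v,t}\ \langle\xi,u\rangle-\frac{\rho\lambda\epsilon}{100\sqrt s}\sum_{l=1}^dv_l$$
subject to
$$-v\le u\le v,\qquad\langle s_j,W_iu\rangle\le t_i\ \ \text{for all }i,j,\qquad\sum_{i=1}^mt_i\le m.$$
It has $2d+m$ variables and $mq+2d+1$ constraints, so its size is comparable to that of the sensing matrices. Unlike the decoder of [3], it needs these matrices and not only the vector $\xi$.

### 3.2 Measurements, Alphabet Size and Bits

Let $k=s\log(ed/s)$. By Theorems 2(b) and 3(b), the number of measurements necessary and sufficient to reach error $\epsilon$ on an $s$-sparse signal is of order $\lceil k/I_\sigma(\epsilon)\rceil$. There are three regimes.

| Regime | Order of $k/I_\sigma(\epsilon)$ |
|---|---|
| $\max\{\epsilon,\sigma\}\ge1/\sqrt{\log q}$ | $(1+\sigma^2)\,k/(\epsilon^2\log q)$ |
| $\sigma\le\epsilon\le1/\sqrt{\log q}$ | $k/(\epsilon\sqrt{\log q})$ |
| $\epsilon\le\sigma\le1/\sqrt{\log q}$ | $\sigma k/(\epsilon^2\sqrt{\log q})$ |

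The bound of [3] depends on $m$ and $q$ only through the number of bits $\ell=m\log_2q$. The optimal error has this property in the first regime only. Without noise, (3) can be rewritten as
$$\min\Big\{\sqrt{k/\ell},\ \ k\sqrt{\log q}\,/\ell\Big\}.$$
More generally, when $\epsilon+\sigma\le1$, alphabet size $q$ needs more bits than binary sensing by a factor of order $\min\{\sqrt{\log q},\ 1/(\epsilon+\sigma)\}$. A larger alphabet thus saves measurements, but never more than a constant factor in bits.
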